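# On the Worst-Case Complexity of Fixed-Step Gradient Estimation Methods with the Practical Norm Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic central finite-difference methods find a point with $\|\nabla F\|^2\le\epsilon$ in $\mathcal O(\epsilon^{-1})$ iterations if their sample sizes satisfy a norm condition on population moments. Implementations replace this condition by a test on sample moments. We determine the cost of the replacement for the method that uses a fixed step size, enlarges its batch at most once per iteration, and never shrinks it. Consider nonconvex problems in a fixed dimension $d\ge2$, with Lipschitz sample gradients and Hessians and bounded variance. For a test parameter $\theta\in(0,1)$, the worst-case iteration complexity is
$$\exp\Big((1+o(1))\,\frac{\log^2(1/\epsilon)}{4\log(1/\theta)}\Big).$$
If the noise has a bounded moment of order $q>2$, the complexity is $\epsilon^{-q/(q-2)+o(1)}$. The lower bounds hold for every fixed step size, and the upper bounds hold for sufficiently small step sizes and sampling radii. The results cover five finite-difference estimators as well as exact sample gradients. Under bounded variance, superpolynomial lower bounds extend to a general class of sampling rules.

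## 1 Introduction

Let
$$\min_{x\in\mathbb R^d}F(x)=\mathbb E_\zeta[f(x,\zeta)]\tag{1}$$
be a smooth, possibly nonconvex problem that is accessible through values of $f$. For a set $T$ of $N$ directions and a radius $\nu>0$, define
$$D_Th(x):=\gamma\sum_{u\in T}\frac{h(x+\nu u)-h(x-\nu u)}{2\nu}\,u .\tag{2}$$
Bollapragada and Karamanli [1] study the iteration
$$x_{k+1}=x_k-\frac{\alpha}{|S_k|}\sum_{\zeta\in S_k}D_{T_k}f(x_k,\zeta),\tag{3}$$
where $S_k$ is a batch of samples. For five choices of directions, they prove that $\mathcal O(\epsilon^{-1})$ iterations and $\mathcal O(\epsilon^{-2})$ evaluations suffice to reach $\|\nabla F\|^2\le\epsilon$.

These guarantees require a *theoretical norm condition*, which bounds the variance of the batch average by $\theta^2$ times the squared norm of its mean. Neither quantity is observable. The experiments in [1] therefore use the *practical norm test*, with $\theta=0.9$. This test estimates both quantities from the current batch and appends samples if the estimated condition fails.

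We ask how much of the theory can be extended to this implemented method. We prove the following under the smoothness assumptions of [1], for $d\ge2$, $\theta\in(0,1)$ and a fixed step size.

1. With bounded variance, the worst-case iteration complexity is quasi-polynomial, and we find the leading constant in the exponent. For $\theta=0.9$, the complexity is about $\epsilon^{-2.37\log(1/\epsilon)}$.
2. With a bounded moment of order $q>2$, the exponent is $q/(q-2)$. Hence no finite moment restores $\mathcal O(\epsilon^{-1})$.
3. No rule in a general class (Condition 1) is polynomial under bounded variance, or has a smaller exponent when $q>2$.
4. There is a single problem with bounded variance on which, with probability as close to one as desired, $F(x_k)\to\infty$ and the gradient norms decay more slowly than every power of $k$.

The upper bounds in items 1 and 2 require a small step size, independent of $\epsilon$, and a radius $\nu$ at most a small multiple of $\epsilon^{1/4}$.

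The mechanism is informally as follows. If one outlier dominates a batch of size $n$, the estimated noise-to-signal ratio is close to one, *however large the outlier is*. The test multiplies $n$ by about $\theta^{-2}$, and the step is taken. Within $K$ iterations, bounded variance permits an outlier of size $\sqrt{nK}$, which can raise $F$ by about $K/n$. Descending from that height on a slope of $\sqrt\epsilon$ takes $K/(n\epsilon)$ iterations, which is long enough for a much larger outlier to occur. This repeats until $n\approx1/\epsilon$, and the factors $1/(n\epsilon)$ multiply.

Section 2 specifies the problems and sampling rules. Section 3 contains the construction and the matching upper bounds, and Section 4 discusses their scope. Elementary parameter estimates are in the appendix.

### 1.1 Literature Review

The norm test for choosing sample sizes is due to Byrd, Chin, Nocedal and Wu [3]. Inner product and orthogonality tests were introduced in [4], and derivative-free versions were developed in [5, 2, 1]. The guarantees in these papers, and in [6], concern population conditions, so our results do not contradict them.

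Sample-based tests are known to be unreliable for small batches. The safeguards in use include running averages [4], a decreasing parameter $\theta$ [5], and forced growth of the batch [7]. The recent method in [8] fixes its test threshold before drawing the batch. Oracle lower bounds for nonconvex stochastic optimization, such as [9, 10], apply to all algorithms and are polynomial in $1/\epsilon$. We know of no earlier superpolynomial lower bound for the practical norm test with $\theta<1$.

Three earlier ideas enter our construction. Rare outcomes can defeat inference about a mean [11]. A self-normalized sum is close to $\pm1$ when one term dominates it [12]. A single rare gradient can spoil high-probability guarantees for stochastic gradient descent [13]. Our construction compounds an increasing number of such events while keeping every sample function smooth.

### 1.2 Notation

Norms are Euclidean or spectral, logarithms are natural, and $e_i$ is the $i$th coordinate vector. We write $u^{(i)}=e_i^Tu$ and $F^*=\inf F$. The letters $c,C$ denote positive constants that may change between occurrences and never depend on $\epsilon$. The dimension $d\ge2$ and the number $N$ are fixed.

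## 2 Preliminaries

Fix $q\ge2$, $\Delta,L,M,\beta_2>0$ and $\beta_1\ge0$, and let $x_0=0$.

**Assumption 1.** Each $f(\cdot,\zeta)$, and $F$, is twice continuously differentiable with an $L$-Lipschitz gradient and an $M$-Lipschitz Hessian. Moreover, $F(0)-F^*\le\Delta$.

**Assumption 2.** For all $x$,
$$\big(\mathbb E\|\nabla f(x,\zeta)-\nabla F(x)\|^q\big)^{2/q}\le\beta_1\|\nabla F(x)\|^2+\beta_2 .$$

Let $\mathcal P_q$ be the class of problems satisfying these two assumptions. The setting of [1] is $\mathcal P_2$.

**Assumption 3.** The samples are i.i.d. The sets $T_k$ are i.i.d., independent of the samples, and of one of the following kinds.

- cFD: all $d$ coordinate vectors, with $\gamma=1$.
- cGS: $N$ independent standard Gaussian vectors, with $\gamma=1/N$.
- cSS: $N$ independent uniform unit vectors, with $\gamma=d/N$.
- cRC: a uniform set of $N$ distinct coordinate vectors, with $\gamma=d/N$.
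- cRS: a uniform orthonormal $N$-frame, with $\gamma=d/N$.

Put $A:=\gamma\sum_{u\in T}uu^T$. We also allow $\nu=0$, with $D_Th:=A\nabla h$. Then cFD is the ordinary mini-batch stochastic gradient method. In all five cases,
$$\mathbb EA=I,\quad \mathbb P\big(\max_{u\in T}\|u\|>t\big)\le Ce^{-ct^2},\quad \mathbb P(A_{22}>0)>0,\quad \mathbb P(0<A_{22}<t)\le C\sqrt t.\tag{4}$$
For the last bound, note that $A_{22}\in\{0,\gamma\}$ for coordinate directions. In the other cases $A_{22}\ge\gamma(u^{(2)})^2$, and $u^{(2)}$ has a bounded density near zero. Furthermore, every odd Lipschitz function $\omega$ satisfies
$$\mathbb E\sum_{u\in T}\omega(u^{(1)})\,u^{(2)}=0.\tag{5}$$
Each term vanishes for coordinate directions, and otherwise (5) follows by reflecting $u^{(2)}$.

An iteration starts with a point $x$ and a sample size $n$, initially a fixed $n_0\ge2$. It draws $T$ and a *pilot batch* $g_i=D_Tf(x,\zeta_i)$, $1\le i\le n$, and computes
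$$\bar g=\frac1n\sum_{i=1}^ng_i,\qquad V=\frac1{n-1}\sum_{i=1}^n\|g_i-\bar g\|^2 .$$
A sampling rule selects $n'\ge n$ from the pilot batch. The method appends $n'-n$ fresh samples, forms the average $g$ of all $n'$ estimates, and moves to $x^+=x-\alpha g$. The next iteration starts with sample size $n'$.

**Test 1** (Practical Norm Test [1, Section 4]). If $V/n\le\theta^2\|\bar g\|^2$, set $n'=n$. Otherwise set
$$n'=\big\lceil V/(\theta^2\|\bar g\|^2)\big\rceil.$$

Here the variance is estimated from the whole pilot batch. When $\bar g=0$ and $V>0$, we set $n'=n+1$; any larger value would do as well. One of our lower bounds uses only the following properties.

**Condition 1** (Relative Sampling Rule). If $V=0$, then $n'=n$. There is a finite nondecreasing function $R$, independent of $\epsilon$, such that $n'\le R(n)$ whenever $V/n\le4\|\bar g\|^2$.

The function $R$ may grow arbitrarily fast. Test 1 satisfies Condition 1 for every $\theta>0$. So does the sample size formula of the inner product and orthogonality tests [4, Equation (4.7)], since its two variances are at most $V\|\bar g\|^2$ and $V$.

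Call a pilot batch *constant* if $V=0$. Call it an *$\eta$-spike*, for $\eta\le1/2$, if it consists of $n-1$ copies of a vector $v$ and one copy of $v+z$, where $z\ne0$ and $n\|v\|\le\eta\|z\|$. For such a batch $V=\|z\|^2/n$ and $\bar g=v+z/n$, so
$$\frac{n}{(1+\eta)^2}\le\frac V{\|\bar g\|^2}\le\frac n{(1-\eta)^2}\le 4n.\tag{6}$$

## 3 Theoretical Results

We first construct a family of hard problems and use it to limit the convergence rate. We then determine the worst-case iteration complexity.

### 3.1 Convergence Results

The objective will consist of terraces of rapidly increasing height, each with a gentle slope. An outlier of type $j$ moves the iterate from terrace $j$ to terrace $j+1$. The new terrace begins with a steeper stretch, which carries the iterate out of the support of the type-$j$ noise before that noise can occur again.

Fix $B\ge2$ and a number of levels $J$, possibly infinite. For integers $0\le j\le J$, choose positive time scales $K_j$, slopes $s_j$ and nominal sample sizes $m_j$. Put $\Lambda_j:=\log^2K_j$. We require, wherever the indices are defined,
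$$m_0=1,\quad m_j\le m_{j+1}\le Bm_j,\quad s_0^2=\frac1{\Lambda_0K_0},\quad \frac{s_j}B\le s_{j+1}\le s_j,\quad s_j\le\Lambda_j^{-8},\tag{7}$$
$$\Lambda_j^{25}K_j\le K_{j+1}\le\min\Big\{K_j^{6/5},\ \frac{(K_j/m_j^{q-1})^{2/q}}{\Lambda_j^{22}s_j^2}\Big\}.\tag{8}$$
Throughout this subsection, $K_0$ is sufficiently large. Its threshold and the constants $c,C$ may depend on $B$, $\alpha$ and the fixed parameters of Section 2. They do not depend on $J$, $j$, $\nu$ or the chosen sequences. Define
$$X_j:=s_jK_j,\quad Y_j:=s_j\sqrt{\Lambda_jK_j},\quad H_j:=\Lambda_j^8m_jY_{j+1},\quad \pi_j:=\frac{\Lambda_j^3}{m_jK_j}.$$
Writing $j^-:=\max\{j-1,0\}$, we verify in the appendix that
$$\begin{gathered}
\Lambda_j\le\Lambda_{j+1}\le2\Lambda_j,\qquad \sum_j\Lambda_j^{-1}\le\frac2{\log K_0},\qquad \pi_{j+1}\le\frac{\pi_j}{\Lambda_j^{2}},\\
X_j\ge\Lambda_j^2,\qquad X_{j+1}\ge\Lambda_j^{24}X_j,\qquad Y_0=1,\qquad Y_{j+1}\ge\Lambda_j^{12}Y_j,\\
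Y_{j+1}\le H_j\le X_{j^-}/\Lambda_j^3,\qquad \pi_jH_j^q\le1/\Lambda_j .
\end{gathered}\tag{9}$$

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Let $\psi(t):=\int_t^\infty\chi$, so that $0\le\psi\le4$. Write $a=x^{(1)}$ and $b=x^{(2)}$. The profile of terrace $j$ is
$$\varphi_j(a):=s_jX_j\,\psi\Big(\frac a{X_j}\Big)+5\Lambda_j^5s_jX_{j-1}\,\psi\Big(\frac a{5X_{j-1}}\Big),$$
where the second term is omitted for $j=0$. Thus
$$-\varphi_j'(a)=s_j\,\chi\Big(\frac a{X_j}\Big)+\Lambda_j^5s_j\,\chi\Big(\frac a{5X_{j-1}}\Big).\tag{10}$$
Set
$$F(x):=\varphi_0(a)+\sum_{j=1}^J\Big(1-\chi\Big(\frac b{Y_j}\Big)\Big)\big(\varphi_j(a)-\varphi_{j-1}(a)\big),\qquad h_j(x):=H_j\,b\,\chi\Big(\frac a{X_j}\Big)\chi\Big(\frac b{X_j}\Big).$$
The sum is locally finite. For each $j<J$, a sample has *type $j$* with probability $\pi_j$, and then $f=F\pm h_j$ with a fair sign. Otherwise $f=F$. This is well defined because $\sum_j\pi_j\le2\pi_0<1$.

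**Lemma 1.** *If (7) and (8) hold and $K_0$ is sufficiently large, this problem belongs to $\mathcal P_q$, even for $\beta_1=0$.*

*Proof.* For $|b|\le Y_1$ we have $F=\varphi_0$. For $j\ge1$ and $Y_j\le|b|\le Y_{j+1}$, with $Y_{J+1}=\infty$ if $J$ is finite,
$$F=\chi(b/Y_j)\,\varphi_{j-1}+(1-\chi(b/Y_j))\,\varphi_j.\tag{11}$$
Hence $F\ge0$, and $F(0)\le4s_0X_0=4/\Lambda_0$.

By (9), both profiles in (11) are at most $CY_j^2/\Lambda_j$. By (7) and (10), the first three derivatives of each $\varphi_j$ are bounded by $C/\Lambda_j$. Since $Y_j\ge1$, the product rule bounds all second and third derivatives of $F$ by $C/\Lambda_0$.

For $i=1,2,3$, the derivatives of $h_j$ of order $i$ are bounded by $CH_jX_j^{1-i}$. For $i=2,3$, this is at most $C/\Lambda_0$. Finally, $\sum_j\pi_jH_j<\infty$, so $\mathbb Ef=F$ by symmetry, and
$$\mathbb E\|\nabla f-\nabla F\|^q\le C\sum_j\pi_jH_j^q\le C/\log K_0 .$$
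All these bounds tend to zero as $K_0\to\infty$. ∎

We need one property of the sampling rule.

> **(S)** Constant batches leave the sample size unchanged. For each $0\le j\le J$, suppose that the nonconstant pilot batches so far are, in order, a $\Lambda_0^{-1}$-spike, …, a $\Lambda_{j-1}^{-1}$-spike. Then the current sample size lies in $[m_j/B,\,Bm_j]$.

**Lemma 2.** *Suppose that Assumption 3, (7), (8) and (S) hold, that $\nu\in[0,1]$, and that $K_0$ is sufficiently large. With probability at least $1-C/\log K_0$, there are finite times $0=k_0<k_1<\cdots$ such that, for every $j<J$,*
$$\|\nabla F(x_k)\|\ge s_j\quad\text{and}\quad F(x_k)\ge s_j^2K_j/2\qquad(k_j\le k<k_{j+1}),\tag{12}$$
$$k_{j+1}-k_j\ge K_{j-1}/\Lambda_j^4\qquad\text{if }j\ge1.\tag{13}$$

*Proof.* The run enters level $0$ at time $0$. We say that it enters level $j\ge1$ at time $k_j$ if its nonconstant batches so far are the $j$ spikes in (S), and $x_{k_j}$ satisfies
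$$|a|\le X_{j-1},\qquad a\ge3X_{j-2}\ \text{ if }j\ge2,\qquad \Lambda_j^5Y_j\le|b|\le\Lambda_j^{11}Y_j.\tag{14}$$
Suppose that the run enters level $j<J$ at a stopping time $k_j$, and condition on the past. We show that, except with probability $C/\Lambda_j$, it enters level $j+1$ at a stopping time $k_{j+1}$ for which (12) and (13) hold. Summing over $j$ and using (9) then proves the lemma.

Write $\Lambda=\Lambda_j$, let $n$ be the current sample size, and number the iterations from $k_j$ onward by $i=0,1,\dots$. Give each iteration an infinite row of i.i.d. samples. Its pilot batch uses the first $n$ entries, and any appended samples are the next entries. Put
$$t:=\lceil K_j/\Lambda^2\rceil,\qquad t':=\lceil K_{j-1}/\Lambda^4\rceil\le t,$$
with $t'=0$ if $j=0$. Let $A^i$ be the matrix of $T_i$. Regarding $\varphi_j$ as a function on $\mathbb R^d$, define a reference path
$$y_0=x_{k_j},\qquad y_{i+1}=y_i-\alpha v_i,\qquad v_i:=D_{T_i}\varphi_j(y_i).$$
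Its first two coordinates are denoted by $a_i,b_i$. Call iteration $i$ a *hit* if $A^i_{22}>0$ and one of the first $n$ entries of its row has type $j$.

*Step 1: likely events.* Each of the following statements fails with probability at most $C/\Lambda$.

(a) All directions in iterations $i<t$ have norm at most $\Lambda$. This follows from (4) and $t\le e^{\sqrt\Lambda}$.

(b) We have $\sum_{i<t}A^i_{11}\le\Lambda t$ and $\sum_{i<t'}A^i_{11}\ge t'/2$. These follow from the inequalities of Markov and Chebyshev, respectively.

(c) We have $\max_{i\le t}|b_i-b_0|\le\Lambda^4Y_j$. Indeed, $(b_i)$ is a martingale by (5). By (10), its increments have second moment at most $C\Lambda^{10}s_j^2$. Doob's inequality bounds the failure probability by $Ct\Lambda^{10}s_j^2/(\Lambda^8Y_j^2)\le C/\Lambda$.

(d) Among the first $\lfloor B^2m_j\rfloor$ entries of the rows $i<t$, no type exceeds $j$, no row contains type $j$ twice, and no row $i<t'$ contains type $j-1$ or $j$. The three failure probabilities are at most $Ctm_j\pi_{j+1}$, $Ct(m_j\pi_j)^2$ and $Ct'm_j\pi_{j-1}$, the last being absent for $j=0$. Each is at most $C/\Lambda$.

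(e) The first hit $i_*$ satisfies $i_*<t$ and $A^{i_*}_{22}\ge\Lambda^{-2}$. Indeed, hits are independent, and each has probability at least $cn\pi_j\ge c\Lambda^3/K_j$. Hence $\mathbb P(i_*\ge t)\le e^{-c\Lambda}$. The matrix $A^{i_*}$ has the law of $A$ conditioned on $A_{22}>0$, so (4) gives the second assertion.

Assume (a)–(e) from now on. By (d), $i_*\ge t'$.

*Step 2: the reference path.* For $i<t$, statement (a) gives $\|v_i\|\le C\Lambda^7s_j\le1$. By the mean value theorem,
$$\alpha A^i_{11}\min_{|a-a_i|\le\Lambda}(-\varphi_j'(a))\ \le\ a_{i+1}-a_i\ \le\ \alpha A^i_{11}\max_{|a-a_i|\le\Lambda}(-\varphi_j'(a)).$$
In particular, $a_i$ is nondecreasing.

Let $j\ge1$. Once $a_i\ge10X_{j-1}+\Lambda$, the increments are at most $\alpha s_jA^i_{11}$. By (b),
$$a_i\le10X_{j-1}+\Lambda+\alpha+\alpha s_j\Lambda t\le X_j/2\qquad(i\le t).$$
For $j=0$, the same conclusion follows from $a_i\le\alpha s_0\Lambda t$.

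Again let $j\ge1$. While $-X_{j-1}\le a_i\le4X_{j-1}$, the increments are at least $\alpha\Lambda^5s_jA^i_{11}$. Since
$$\alpha\Lambda^5s_jt'/2\ge\alpha\Lambda X_{j-1}/(2B)>5X_{j-1},$$
statement (b) gives $a_i\ge4X_{j-1}$ for $t'\le i\le t$.

Together with (c), (9), (11) and (14), these bounds imply the following on the ball of radius $\Lambda$ about $y_i$, for each $i<t$.

- We have $|b|\le Y_{j+1}$, and also $|b|\ge2Y_j$ if $j\ge1$. Thus $F=\varphi_j$.
- We have $|a|,|b|\le X_j$. Thus $h_j=H_jb$.
- Every $h_l$ with $l\le j-2$ vanishes. If $j\ge1$ and $i\ge t'$, then $h_{j-1}$ vanishes too.

*Step 3: the method follows this path.* By (a) and $\nu\le1$, all evaluations made from $y_i$ lie in the ball above. By (d), each of the first $\lfloor B^2m_j\rfloor$ samples therefore gives the estimate $v_i$, except that a sample of type $j$ gives $v_i\pm H_jA^ie_2$.

If $A^i_{22}=0$, then $A^ie_2=0$, since $A^i$ is positive semidefinite. By induction, all batches before $i_*$ are constant, and $x_{k_j+i}=y_i$ for $i\le i_*$. Set $k_{j+1}:=k_j+i_*+1$. Then (13) holds. Moreover, (12) follows from (10), $|a_i|\le X_j/2$ and $\psi(1/2)\ge1/2$.

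*Step 4: the jump.* At $i=i_*$, the pilot batch has exactly one exceptional entry, with $z=\pm H_jA^ie_2$. Since $\|z\|\ge H_j\Lambda^{-2}\ge\Lambda^6m_j$ and $n\|v_i\|\le Bm_j$, the batch is a $\Lambda^{-1}$-spike. By (S), $m_j/B\le n'\le B^2m_j$. All appended samples therefore give $v_i$, and
$$x_{k_{j+1}}=y_i-\alpha v_i\mp\alpha H_jA^ie_2/n' .$$
By (a) and (e), $\Lambda^{-2}\le A^i_{22}\le\|A^i\|\le C\Lambda^2$. The second coordinate of the last term thus has magnitude between $c\Lambda^6Y_{j+1}$ and $C\Lambda^{10}Y_{j+1}$. As $|b_i|\le Y_{j+1}$, the condition on $b$ in (14) holds for level $j+1$.

By (9), the whole step has length at most $\alpha+C\Lambda^2H_j\le X_{j^-}/2$. Before the step, $|a_i|\le X_j/2$, and $a_i\ge4X_{j-1}$ if $j\ge1$. Hence the conditions on $a$ in (14) also hold for level $j+1$. ∎

Test 1 with $\theta\in(0,1)$ satisfies (S) with
$$m_j=\theta^{-2j},\qquad B=\max\{\theta^{-3},\ 2n_0+2/(1-\theta^2)\}.\tag{15}$$
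To see this, let $n^{(j)}$ be the sample size after $j$ spikes. By (6),
$$\frac{n^{(j)}}{\theta^2(1+\Lambda_j^{-1})^2}\le n^{(j+1)}\le\frac{n^{(j)}}{\theta^2(1-\Lambda_j^{-1})^2}+1 .$$
By (9), the products $\prod_j(1\pm\Lambda_j^{-1})^2$ lie in $[1/2,2]$. Therefore $n_0/2\le\theta^{2j}n^{(j)}\le2n_0+2/(1-\theta^2)$.

With infinitely many terraces, we obtain a single problem on which no polynomial rate holds.

**Theorem 1** (Failure of Polynomial Rates). *Let Assumption 3 hold, and use Test 1 with $\theta\in(0,1)$ and any fixed $\alpha>0$. For every $p\in(0,1)$, there are a problem in $\mathcal P_2$ and a constant $c>0$ with the following property. For each $\nu\in[0,1]$, with probability at least $1-p$, we have $F(x_k)\to\infty$ and*
$$\|\nabla F(x_k)\|^2\ge c\,\exp\Big(-9\sqrt{\log(1/\theta)\log(k+1)}\Big)\qquad\text{for all }k\ge0.$$

*Proof.* Use (15), and take
$$J=\infty,\qquad s_j=s_0\theta^{3j},\qquad K_{j+1}=K_0^{1/10}\theta^{-2j}K_j.$$
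Then $\log K_j=(1+j/10)\log K_0+j(j-1)\log(1/\theta)$, so $\Lambda_j\le C(j+1)^4\log^2K_0$. For large $K_0$, it follows that
$$\Lambda_j^{25}\le K_0^{1/10}\theta^{-2j}\le K_j^{1/5}\qquad\text{for all }j.$$
This also gives $s_j\le\Lambda_j^{-8}$ and $\Lambda_j^{22}s_j^2m_jK_{j+1}/K_j\le K_0^{-4/5}$. Thus (7) and (8) hold with $q=2$.

Choose $K_0$ so large that Lemmas 1 and 2 apply with failure probability at most $p$. Since $s_j^2K_j\to\infty$, (12) gives $F(x_k)\to\infty$. If $k_j\le k<k_{j+1}$ with $j\ge3$, then (13) gives
$$k\ge K_{j-2}/\Lambda_{j-1}^4\ge K_{j-2}^{1/2}\ge\theta^{-(j-3)^2/2}.$$
Hence $j\le3+\sqrt{2\log(k+1)/\log(1/\theta)}$ at every level. Substitute this into $\|\nabla F(x_k)\|^2\ge s_0^2\theta^{6j}$. ∎

The theorem includes $\nu=0$, so finite-difference bias is not the cause of this behavior.

### 3.2 Complexity Results

**Definition 1.** Let $\tau_\epsilon:=\inf\{k:\|\nabla F(x_k)\|^2\le\epsilon\}$. For fixed $p\in(0,1)$, the *worst-case iteration complexity* on $\mathcal P_q$ is the least $K$ such that $\mathbb P(\tau_\epsilon\le K)\ge1-p$ for every problem in $\mathcal P_q$.

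**Theorem 2** (Lower Bounds). *Let Assumption 3 hold, and fix any $\alpha>0$. In each case below, for every sufficiently small $\epsilon$, there is a problem on which the stated bound holds with probability at least $1-C/\log(1/\epsilon)$, for each $\nu\in[0,1]$.*

*(i) For Test 1 with $\theta\in(0,1)$, the problem lies in $\mathcal P_2$ and*
$$\log\tau_\epsilon\ge\frac{\log^2(1/\epsilon)}{4\log(1/\theta)}-C\log(1/\epsilon)\log\log(1/\epsilon).$$

*(ii) For any rule satisfying Condition 1, any $q\ge2$ and any fixed $\kappa<q/(q-2)$, the problem lies in $\mathcal P_q$ and $\tau_\epsilon\ge\epsilon^{-\kappa}$. When $q=2$, every finite $\kappa$ is allowed.*

*Proof.* Put $\lambda:=\log(1/\epsilon)$. Define $K_0$ by $K_0\log^2K_0=1/(2\epsilon)$, and take $s_j^2=2\epsilon$ for all $j$. Then $K_0=\epsilon^{-1+o(1)}$. If $J\ge2$ is finite and Lemma 2 applies, its event implies
$$\tau_\epsilon\ge k_J\ge K_{J-2}/\Lambda_{J-1}^4.\tag{16}$$

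(i) Use (15), put $\ell:=2\log(1/\theta)$, and choose
$$J=\Big\lfloor\frac{\lambda-240\log\lambda}{\ell}\Big\rfloor,\qquad K_{j+1}=K_j\min\Big\{K_j^{1/5},\ \frac{\theta^{2j}}{2\epsilon\lambda^{110}}\Big\}.$$
We have $\log K_j\le(j+1)\lambda$, so $\Lambda_j\le\lambda^5$ for $j\le J$. For $j<J$, the second entry of the minimum is at least $\lambda^{130}/2\ge\Lambda_j^{25}$. The first entry is also at least $\Lambda_j^{25}$, since $K_j\ge K_0$ is large. Thus (7) and (8) hold.

Whenever the first entry attains the minimum, we have $\log K_j\le5\lambda$, and $\log K_j$ is multiplied by $6/5$. Since $\log K_0\ge\lambda/2$, this happens at most $13$ times. Consequently,
$$\log K_{J-2}\ge\sum_{j=0}^{J-3}(\lambda-j\ell-111\log\lambda)-13\lambda\ge\frac{\lambda^2}{2\ell}-C\lambda\log\lambda .$$
Now apply (16).

(ii) The continuous function $\min\{6y/5,\,1+2y/q\}-y$ is positive on $[1,q/(q-2))$. We can therefore choose a finite sequence $1=\kappa_0<\dots<\kappa_J$, independent of $\epsilon$, with
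$$\kappa_{j+1}<\min\{6\kappa_j/5,\ 1+2\kappa_j/q\},\qquad \kappa_{J-2}>\kappa .$$
Take $m_j=1$ for all $j$, and $K_j=\epsilon^{-\kappa_j}$ for $j\ge1$. The strict inequalities absorb all logarithmic factors, so (7) and (8) hold for small $\epsilon$.

By (6) and Condition 1, the sample size after at most $J$ spikes is bounded by the $J$-fold iterate of $R$ at $n_0$. Take this constant as $B$. Then (S) holds, and (16) gives the claim. ∎

We now show that these bounds are sharp for Test 1. The potential function will multiply $F-F^*$ by a weight that decreases with the sample size. The decrease in the weight compensates for the increase in $F$ caused by an outlier.

Consider one iteration of Test 1, with $\theta\in(0,1)$, from a state $(x,n)$ such that $G:=\|\nabla F(x)\|>\sqrt\epsilon$. Assume that $\epsilon<1-\theta^2$ and $\nu^4\le c_0\epsilon$. Until Theorem 3, the constants are independent of $\alpha$, $x$ and $n$. Define
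$$\mu:=D_TF(x),\quad \sigma^2:=\mathbb E[\|g_1-\mu\|^2\mid T],\quad \mathcal E:=\{n'>n\},\quad P:=\mathbb P(\mathcal E).$$
Thus $\mathcal E$ is the event that the test fails.

The variable $Z:=\gamma\sum_{u\in T}(\|u\|^2+\|u\|^4)$ has all moments. For $h=F$ or $h=f(\cdot,\zeta)$, Taylor's theorem gives $\|D_Th-A\nabla h\|\le M\nu^2Z/6$. Choose $c_0\le1$ with $M\sqrt{c_0}\,\mathbb EZ\le3/2$. Then
$$\begin{gathered}
\langle\nabla F(x),\mathbb E\mu\rangle\ge\tfrac34G^2,\qquad \|\mu\|\le CZG,\\
\sigma^2\le CZ^2(1+G^2),\qquad \mathbb E\|g_1-\mu\|^q\le C(1+G^2)^{q/2}.
\end{gathered}\tag{17}$$
Let $\mathbb E'$ denote expectation conditional on $T$ and the pilot batch. Independence of the appended samples and convexity of $\|\cdot\|^2$ give
$$\mathbb E'g=\mu+\frac n{n'}(\bar g-\mu),\qquad \mathbb E'\|g\|^2\le\|\bar g\|^2+\|\mu\|^2+\mathbf 1_{\mathcal E}\frac{\sigma^2}n.\tag{18}$$

**Lemma 3.** *There is a constant $C_1\ge1$ with the following property. Put $n_*:=\lceil8C_1\rceil$. Let $w\ge1$ be nonincreasing, with $w(m+1)\le\frac m{m+1}w(m)$ for integers $2\le m<n_*$. Set $\rho:=w(n')/w(n)$. If $\alpha\le1/(6C_1L)$, then*
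$$\mathbb E[\rho(F(x^+)-F^*)]\le F(x)-F^*-\frac\alpha2G^2+\frac{\alpha C_1P}n+\frac{L\alpha^2}2\mathbb E[\rho\|g\|^2].$$

*Proof.* Let $\delta:=\mathbb E[1-\rho]$. By smoothness, the left side is at most
$$(1-\delta)(F(x)-F^*)-\alpha\,\mathbb E[\rho\langle\nabla F(x),g\rangle]+\frac{L\alpha^2}2\mathbb E[\rho\|g\|^2].$$
By (18),
$$\rho\,\mathbb E'g=\bar g-(1-\rho)\mu-(1-\rho n/n')(\bar g-\mu),\qquad 0\le1-\rho n/n'\le\mathbf 1_{\mathcal E}.$$
Using (17), the Cauchy–Schwarz inequality and Young's inequality, we obtain
$$\begin{aligned}
\mathbb E[\rho\langle\nabla F(x),g\rangle]&\ge\tfrac34G^2-CG^2\sqrt\delta-CG\sqrt{(1+G^2)P/n}\\
&\ge\tfrac58G^2-C_1G^2\delta-C_1(1+G^2)P/n,
\end{aligned}$$
where $C_1$ does not depend on $w$.

If $n\ge n_*$, then $C_1G^2P/n\le G^2/8$. If $n<n_*$, then $\delta\ge P/(n+1)$, so $C_1G^2P/n\le2C_1G^2\delta$. In both cases, the last expression is at least
$$G^2/2-3C_1G^2\delta-C_1P/n.$$
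Finally, $G^2\le2L(F(x)-F^*)$, so $3\alpha C_1G^2\delta\le\delta(F(x)-F^*)$. ∎

Put $\bar n:=\lceil8C_1/\epsilon\rceil$ and $r:=(1-\epsilon)/\theta^2>1$. We use the weights and error terms
$$\begin{aligned}
w(y)&=\prod_{i\ge0}\max\Big\{1,\frac{\bar n}{r^iy}\Big\},&\Gamma(n)&=\epsilon^{-3}&&\text{if }q=2,\\
w(y)&=\max\{1,n_*/y\},&\Gamma(n)&=\epsilon^{-2/(q-2)}n^{-q/(q-2)}&&\text{if }q>2.
\end{aligned}$$
Both weights satisfy the hypothesis of Lemma 3.

**Lemma 4.** *With these choices, $\mathbb E[\rho\|g\|^2]\le CG^2+CP\,\Gamma(n)\,\mathbf 1_{\{n<\bar n\}}$.*

*Proof.* By (17) and (18), both $\mathbb E\|\bar g\|^2$ and $\mathbb E\|g\|^2$ are at most $CG^2+C(1+G^2)/n$. This proves the claim if $G\ge1$ or $n\ge\bar n$.

Assume that $G<1$ and $n<\bar n$. Consider the standard unbiased estimator of $\|\mu\|^2$,
$$U:=\|\bar g\|^2-\frac Vn=\frac1{n(n-1)}\sum_{i\ne l}\langle g_i,g_l\rangle .$$
Conditional independence, Jensen's inequality and (17) give
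$$\mathbb EU=\mathbb E\|\mu\|^2\le CG^2,\qquad \mathbb EU^2\le\mathbb E\langle g_1,g_2\rangle^2\le\mathbb E(\|\mu\|^2+\sigma^2)^2\le C.$$

*Case $q>2$.* The definition of the test gives
$$(1-\theta^2)\|\bar g\|^2=U+V/n-\theta^2\|\bar g\|^2\le U+\mathbf 1_{\mathcal E}V/n.$$
Since $V\le\frac1{n-1}\sum_i\|g_i-\mu\|^2$, both $V$ and $\sigma^2$ are bounded in $L^{q/2}$ by (17). Hölder's inequality and (18) yield
$$\mathbb E\|g\|^2\le CG^2+CP^{1-2/q}/n.$$
The claim follows from $P^{1-2/q}/n=\epsilon^{2/q}(P\Gamma(n))^{1-2/q}\le\epsilon+P\Gamma(n)$.

*Case $q=2$.* We have $\mathbb E[|U|\mathbf 1_{\mathcal E}]\le C\sqrt P$. Split $\mathbb E[\rho\|\bar g\|^2]$ into three parts.

1. On $\mathcal E^c$, we have $(1-\theta^2)\|\bar g\|^2\le U$. Since $\mathbb E[U\mathbf 1_{\mathcal E^c}]=\mathbb EU-\mathbb E[U\mathbf 1_{\mathcal E}]$, this part is at most $CG^2+C\sqrt P$.
2. On $\mathcal E\cap\{U\ge\epsilon\|\bar g\|^2\}$, the contribution is at most $C\sqrt P/\epsilon$.
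3. On the remaining event, either $\bar g=0$, which contributes nothing, or $n'\ge rn$. In the latter case $\rho\le w(rn)/w(n)=n/\bar n$. This part is at most $(n/\bar n)(CG^2+C/n)\le CG^2$.

Also $\mathbb E[\sigma^2\mathbf 1_{\mathcal E}]\le C\sqrt P$. By (18), $\mathbb E[\rho\|g\|^2]\le CG^2+C\sqrt P/\epsilon$. The claim follows from $\sqrt P/\epsilon\le\epsilon+P\epsilon^{-3}$. ∎

**Theorem 3** (Upper Bounds). *Let Assumptions 1–3 hold, and use Test 1 with $\theta\in(0,1)$. There are $\bar\alpha,c_0>0$, independent of $\epsilon$, with the following property. For each fixed $\alpha\in(0,\bar\alpha]$, all sufficiently small $\epsilon$, and $0\le\nu\le(c_0\epsilon)^{1/4}$, we have, uniformly over $\mathcal P_q$,*
$$\mathbb E\tau_\epsilon\le\begin{cases}\exp\Big(\dfrac{\log^2(1/\epsilon)}{4\log(1/\theta)}+C\log(1/\epsilon)\Big),&q=2,\\[2mm] C\epsilon^{-q/(q-2)},&q>2.\end{cases}$$

*Proof.* Insert Lemma 4 into Lemma 3. Choose $\bar\alpha\le\min\{1,1/(6C_1L)\}$ so small that the resulting term $CL\alpha^2G^2/2$ is at most $\alpha G^2/8$. For $n\ge\bar n$, we also have $C_1P/n\le G^2/8$. Therefore
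$$\mathbb E[\rho(F(x^+)-F^*)]\le F(x)-F^*-\frac{\alpha\epsilon}4+P\xi(n),\qquad \xi(n):=C\Big(\frac1n+\Gamma(n)\Big)\mathbf 1_{\{n<\bar n\}}.$$
Define
$$\Phi(x,n):=w(n)\Big(F(x)-F^*+\sum_{m\ge n}\xi(m)\Big)\ge0.$$
When the test fails, the sum decreases by at least $\xi(n)$. Since $w$ is nonincreasing and at least one,
$$\mathbb E\,\Phi(x^+,n')\le\Phi(x,n)-\alpha\epsilon/4$$
whenever $\|\nabla F(x)\|^2>\epsilon$. Summing up to time $\min\{\tau_\epsilon,K\}$ and letting $K\to\infty$ gives
$$\mathbb E\tau_\epsilon\le\frac{4w(n_0)}{\alpha\epsilon}\Big(\Delta+\sum_{m\ge2}\xi(m)\Big).$$

If $q>2$, then $w(n_0)\le C$ and $\sum_m\xi(m)\le C\log\bar n+C\epsilon^{-2/(q-2)}$. This proves the second bound.

If $q=2$, then $\sum_m\xi(m)\le C\epsilon^{-4}$ and
$$\log w(n_0)\le\sum_{i\ge0}\max\{0,\log\bar n-i\log r\}\le\frac{\log^2\bar n}{2\log r}+\log\bar n.$$
The first bound follows from $\log\bar n=\log(1/\epsilon)+\mathcal O(1)$ and $\log r=2\log(1/\theta)+\mathcal O(\epsilon)$. ∎

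Markov's inequality converts Theorem 3 into bounds on the complexity in Definition 1. Table 1 collects the results.

**Table 1.** Worst-case iteration complexity for fixed $d\ge2$ and $p\in(0,1)$. Test 1 uses $\theta\in(0,1)$. The upper bounds require sufficiently small $\alpha$ and $\nu$.

| Sampling rule | Bounded variance | Bounded moment of order $q>2$ |
|---|---|---|
| Theoretical norm condition [1] | $\mathcal O(\epsilon^{-1})$ | $\mathcal O(\epsilon^{-1})$ |
| Test 1 | $\exp\big((1+o(1))\frac{\log^2(1/\epsilon)}{4\log(1/\theta)}\big)$ | $\epsilon^{-q/(q-2)+o(1)}$ |
| Any rule satisfying Condition 1 | larger than every power of $1/\epsilon$ | at least $\epsilon^{-q/(q-2)+o(1)}$ |

Every iteration uses at least one evaluation. Hence Theorem 2 also shows that the $\mathcal O(\epsilon^{-2})$ evaluation bound of [1] cannot be extended to any rule satisfying Condition 1 when $2\le q<4$.

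For comparison, consider the schedule $|S_k|=k+2$, which ignores the data. For small $\alpha$ and $\nu^4\le c_0\epsilon$, (17) shows that each iteration before $\tau_\epsilon$ decreases $F$ in expectation by at least $\alpha\epsilon/2-C/(k+2)$. Summation gives $\mathbb P(\tau_\epsilon>K)\le C\log(K+2)/(\epsilon K)$. This schedule therefore needs only $\mathcal O(\epsilon^{-1}\log(1/\epsilon))$ iterations on $\mathcal P_2$, so Test 1 is superpolynomially slower in the worst case.

## 4 Final Remarks

For the fixed-step method studied here, replacing population moments by sample moments changes the worst-case iteration complexity under bounded variance from linear to quasi-polynomial in $1/\epsilon$. A more aggressive sample size formula cannot restore a polynomial bound as long as it satisfies Condition 1.

These are asymptotic worst-case statements. The logarithmic factors in the construction have not been optimized, and the results make no prediction about typical test problems. The lower bounds use nonconvexity and a second dimension. They do not cover methods that clip their steps, discard the pilot batch, force the batch to grow, or repeat the test until it passes. Theorem 3 bounds the number of iterations only; we do not claim an upper bound on the number of evaluations used by Test 1.

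## A Appendix

### A.1 Verification of (9)

Take $K_0$ so large that $\Lambda_0\ge B^2$. From $K_j\le K_{j+1}\le K_j^{6/5}$, we obtain $\Lambda_j\le\Lambda_{j+1}\le2\Lambda_j$. The lower bound in (8) gives $K_j\ge K_0\Lambda_0^{25j}$. Consequently,
$$m_j\le B^j\le K_j^{1/25},\qquad \sum_j\Lambda_j^{-1}\le\sum_{j\ge0}(\log K_0+j)^{-2}\le\frac2{\log K_0}.$$

The definitions, together with (7) and (8), give
$$\frac{X_{j+1}}{X_j}\ge\frac{\Lambda_j^{25}}B\ge\Lambda_j^{24},\qquad \frac{Y_{j+1}}{Y_j}\ge\frac{\Lambda_j^{25/2}}B\ge\Lambda_j^{12},\qquad \frac{\pi_{j+1}}{\pi_j}\le\frac8{\Lambda_j^{25}}\le\frac1{\Lambda_j^2}.$$
Since $Y_0=1$, we also have $X_j=Y_j\sqrt{K_j/\Lambda_j}\ge\Lambda_j^2$.

The inequality $H_j\ge Y_{j+1}$ is immediate. For the upper bound on $H_j$, use $s_{j+1}\le s_{j^-}$, $K_{j+1}\le K_{j^-}^{36/25}$ and $m_j\le BK_{j^-}^{1/25}$. These give
$$H_j\le C\Lambda_j^9s_{j^-}K_{j^-}^{19/25}\le X_{j^-}/\Lambda_j^3,$$
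where the last step holds because $\Lambda_j\le2\log^2K_{j^-}$ and $K_{j^-}\ge K_0$ is large.

Finally, (8) implies $(s_{j+1}^2K_{j+1})^{q/2}\le K_jm_j^{1-q}\Lambda_j^{-11q}$. Since $q\ge2$,
$$\pi_jH_j^q\le\Lambda_j^{3+8q}(2\Lambda_j)^{q/2}\Lambda_j^{-11q}=2^{q/2}\Lambda_j^{3-5q/2}\le\Lambda_j^{-1}.$$
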